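# Convergence of Sum of Squares Ellipsoid Bounds via a Short Proof of Putinar's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Demmel bound the projected real solution set of a polynomial system by ellipsoids computed from sum of squares (SOS) relaxations. They prove that the traces of these ellipsoids converge to the minimum one, provided the quadratic module of the system contains a polynomial that is nonnegative only on a compact set. Their proof quotes Putinar's Positivstellensatz. We give a short proof of the same theorem, under the same assumption, which proves the Positivstellensatz along the way. Its core is one four-term identity. When the module is known to contain a ball constraint, the existence of the SOS certificate needs only this identity, elementary algebra and suprema of real numbers. The general case also uses the weak real Nullstellensatz. We include its classical proof and show that the convergence theorem implies it.

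**Key words:** Ellipsoid, Polynomial system, Positivstellensatz, Quadratic module, Semidefinite programming (SDP), Sum of squares (SOS)

## 1. Introduction

We consider a system of real polynomial equations and inequalities

$$
\begin{cases}
\phi_i(x,\mu)=0, & i=1,\dots,s,\\
\rho_j(x,\mu)\leqslant 0, & j=1,\dots,t,
\end{cases}\tag{1.1}
$$

with unknowns $x\in\mathbb R^n$ and parameters $\mu\in\mathbb R^r$. Let $K\subset\mathbb R^{n+r}$ be its set of real solutions. The set to be enclosed is the projection

$$
\mathcal S=\{x\in\mathbb R^n:\ (x,\mu)\in K\text{ for some }\mu\}.
$$

Calafiore and El Ghaoui [5] studied ellipsoid bounds for uncertain linear equations. Nie and Demmel [10] extended them to (1.1) through a sequence of semidefinite programs. Their main result [10, Theorem 5.1] says that, under Assumption 2.1 below, the optimal values tend to the least trace of an ellipsoid containing $\mathcal S$. Almost all the difficulty lies in the theorem of Putinar [11] and Jacobi [6], which they quote. Later convergence proofs for enclosing ellipsoids, such as [14], rely on it too. A simpler proof must therefore simplify this ingredient.

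Several proofs of Putinar's theorem are known. The original one uses the spectral theorem. Burgdorf, Scheiderer and Schweighofer [4] use convex separation and pure states. Schweighofer [13], Averkov [1] and Schulze [12] combine Pólya's theorem with an approximation argument on compact sets. Recent work [15, 16] gives sharp degree bounds, which we do not pursue.

The shortest earlier proof that we know, and the closest to ours, is Marshall's version of Jacobi's argument [9, Theorem 5.4.4]; see also [8]. To put a positive polynomial $f$ into an archimedean quadratic module $M$, it proceeds in four steps.

1. If adjoining $-f$ to $M$ gives a proper module, enlarge that module to a maximal proper one by Zorn's lemma.
2. Show that a maximal proper module contains $p$ or $-p$ for every $p$, and that the polynomials for which it contains both form an ideal.
3. Use cuts in $\mathbb R$ to obtain a point from this module. The point contradicts the positivity of $f$, so $\sigma f-1\in M$ for some SOS polynomial $\sigma$.
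4. Remove the denominator $\sigma$ by iterating an algebraic identity.

Our observation is that a variant of the identity in step 4 works for a multiplier that is an *arbitrary* polynomial. It then shows that an equation can be adjoined to any proper archimedean module without making it improper (Lemma 3.3). Adjoining one equation for $f$ and one for each coordinate proves the theorem. Thus one lemma replaces all four steps, and neither maximal modules nor their structure theory is needed.

We have not seen this argument in the literature. The other ingredients are known: the standard Lemma 3.2, Wörmann's reduction to a ball constraint, and the Schur complement step of [10]. We prove all of them. Apart from basic algebra, the only results quoted are textbook facts about real closed fields, which are listed in Section 4.1.

We write $y=(x,\mu)$ and $m=n+r$. The set of SOS polynomials in $\mathbb R[y]$ is $\Sigma$, and $(g_1,\dots,g_k)$ is the ideal generated by $g_1,\dots,g_k$. For symmetric matrices, $\succeq$ and $\succ$ denote the semidefinite and definite orders.

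Section 2 states the relaxations and the assumption. Section 3 contains the new argument. Section 4 passes from the assumption to a ball constraint. Section 5 proves convergence, and Section 6 revisits the two examples of [10].

## 2. Ellipsoid Bounds and Their Relaxations

For $P\succ0$ and $z\in\mathbb R^n$, let $\mathcal E(P,z)=\{x:(x-z)^TP^{-1}(x-z)<1\}$. The minimum trace is

$$
p^*=\inf\{\operatorname{trace}(P):\ P\succ0,\ z\in\mathbb R^n,\ \mathcal S\subset\mathcal E(P,z)\}.\tag{2.1}
$$

By Schur complements, $x\in\mathcal E(P,z)$ if and only if $P\succ(x-z)(x-z)^T$. Hence, for $P\succeq0$ and $\epsilon>0$,

$$
P\succeq(x-z)(x-z)^T\quad\Longrightarrow\quad x\in\mathcal E(P+\epsilon I_n,z).\tag{2.2}
$$

In particular, allowing closed or flat ellipsoids does not change $p^*$.

Let $\mathcal M_N$ be the set of polynomials

$$
\sigma_0+\sum_{i=1}^s\lambda_i\phi_i-\sum_{j=1}^t\sigma_j\rho_j,
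\qquad \lambda_i\in\mathbb R[y],\quad \sigma_0,\dots,\sigma_t\in\Sigma,
$$

in which $\lambda_1,\dots,\lambda_s,\sigma_1,\dots,\sigma_t$ have degree at most $N$. These sets increase with $N$. Their union $\mathcal M$ consists of polynomials that are nonnegative on $K$.

Put $v=\begin{bmatrix}x\\1\end{bmatrix}$ and $Z=\begin{bmatrix}I_n&-z\end{bmatrix}$, so that $Zv=x-z$. The relaxation [10, (5.1)–(5.4)] is

$$
E_N:\qquad p_N^*=\inf_{P,Q,z}\ \operatorname{trace}(P)\quad\text{s.t.}\quad
1-v^TQv\in\mathcal M_N,\qquad
\begin{bmatrix}P&Z\\Z^T&Q\end{bmatrix}\succeq0.\tag{2.3}
$$

Here $P$ and $Q$ are symmetric of orders $n$ and $n+1$. We set $p_N^*=+\infty$ if $E_N$ is infeasible.

**ASSUMPTION 2.1.** There is $u\in\mathcal M$ such that $\{y\in\mathbb R^m:u(y)\geqslant0\}$ is compact.

This is [10, Assumption 4.3] for the polynomials $\pm\phi_i$ and $-\rho_j$, because every $\lambda_i$ is a difference of two squares. It forces $K$ to be compact, so $p^*$ is finite.

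## 3. Quadratic Modules and Positive Polynomials

In this section we prove Putinar's theorem for archimedean modules.

**DEFINITION 3.1.** A set $M\subset\mathbb R[y]$ is a *quadratic module* if $1\in M$, $M+M\subset M$, and $p^2M\subset M$ for all $p\in\mathbb R[y]$. It is *proper* if $-1\notin M$. It is *archimedean* if for every $p\in\mathbb R[y]$ there is a constant $C>0$ with $C-p\in M$.

The set $\mathcal M$ is a quadratic module. Any quadratic module is a convex cone containing $\Sigma$, and a proper one contains no negative constant. If $M$ is an archimedean quadratic module, then so is $M+J$ for every ideal $J$.

**LEMMA 3.2.** *A quadratic module $M$ that contains $R-\|y\|^2$ for some $R>0$ is archimedean.*

*Proof.* For every monomial $q$,

$$
Rq^2-(y_iq)^2=q^2(R-\|y\|^2)+\sum_{j\ne i}(y_jq)^2\in M.
$$

By induction on the degree, $R^{\deg q}-q^2\in M$. Adding $(1\pm q)^2$ gives $R^{\deg q}+1\pm2q\in M$. Every polynomial is a nonnegative combination of terms $\pm 2q$, so the claim follows. □

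The next lemma is the key step.

**LEMMA 3.3.** *Let $M$ be a proper archimedean quadratic module and let $f\in\mathbb R[y]$. Then*

$$
c=\sup\{b\in\mathbb R:\ f-b\in M\}
$$

*is finite, and $M+(f-c)$ is proper.*

*Proof.* Choose $C$ with $C\pm f\in M$. Then $c\geqslant-C$. If $f-b\in M$, then $C-b\in M$ and so $b\leqslant C$. Thus $c$ is finite, and $g=f-c$ satisfies $g+\epsilon\in M$ for every $\epsilon>0$.

Suppose that $-1\in M+(g)$. This means that $hg-1\in M$ for some polynomial $h$. Since $M$ is archimedean, we can choose first $\delta>0$ and then $\epsilon>0$ such that

$$
1-\delta h^2g\in M,\qquad \tfrac\delta2-\epsilon(1-\delta h)^2\in M.
$$

All four terms on the right of the identity

$$
g-\tfrac\delta2=(1-\delta h)^2(g+\epsilon)+2\delta(hg-1)+\delta(1-\delta h^2g)+\Big(\tfrac\delta2-\epsilon(1-\delta h)^2\Big)\tag{3.1}
$$

belong to $M$. Hence $f-(c+\delta/2)\in M$, which contradicts the definition of $c$. □

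**THEOREM 3.4** (Putinar [11], Jacobi [6]). *Let $M$ be an archimedean quadratic module. If $f\in\mathbb R[y]$ is strictly positive on*

$$
K(M)=\{a\in\mathbb R^m:\ p(a)\geqslant0\text{ for all }p\in M\},
$$

*then $f\in M$.*

*Proof.* Since $f+C\in M$ for some constant $C>0$, the claim is clear if $-1\in M$. So let $M$ be proper. Apply Lemma 3.3 to $f,y_1,\dots,y_m$ in turn, each time with the module produced by the preceding step. We obtain $c=\sup\{b:f-b\in M\}$ and a point $a\in\mathbb R^m$ such that

$$
M'=M+(f-c,\ y_1-a_1,\ \dots,\ y_m-a_m)
$$

is proper.

For every polynomial $p$, the difference $p(a)-p$ lies in $(y_1-a_1,\dots,y_m-a_m)$. So if $p\in M'$, then the constant $p(a)$ lies in $M'$, and therefore $p(a)\geqslant0$.

Taking $p\in M$ shows that $a\in K(M)$. Taking $p=c-f$ then gives $c\geqslant f(a)>0$. Thus $f-b\in M$ for some $b>0$, and so $f\in M$. □

**REMARK.** Identity (3.1) is adapted from the one in [9, Theorem 5.4.4], and defining the point by suprema also follows that proof. The difference is that $M$ need not be maximal and $h$ need not be SOS. Lemma 3.3 is an algebraic counterpart of a familiar fact: the infimum of the numerical range of a bounded self-adjoint operator belongs to its spectrum.

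## 4. A Reduction from Real Algebraic Geometry

Assumption 2.1 does not supply the polynomial $R-\|y\|^2$ directly. To produce it we use the following classical theorem, which is proved in Section 4.1.

**THEOREM 4.1** (weak real Nullstellensatz; see [3, Chapter 4]). *Let $B$ be a finitely generated commutative $\mathbb R$-algebra. If there is no $\mathbb R$-algebra homomorphism $B\to\mathbb R$, then $-1$ is a sum of squares in $B$.*

The second half of the next proof is Wörmann's trick [2]; compare [1, Lemma 9].

**LEMMA 4.2.** *If a quadratic module $M$ contains a polynomial $u$ such that $\{u\geqslant0\}$ is compact, then $M$ is archimedean.*

*Proof.* The set $T=\Sigma+u\Sigma\subset M$ is closed under sums and products. Choose $R>0$ such that $g=R-\|y\|^2$ is positive on $\{u\geqslant0\}$. The equations $\xi^2=u(y)$, $\eta^2=-g(y)$ have no real solution. By Theorem 4.1, $-1$ is a sum of squares in

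$$
B=\mathbb R[y,\xi,\eta]/(\xi^2-u,\ \eta^2+g).
$$

This ring is free over $\mathbb R[y]$ with basis $1,\xi,\eta,\xi\eta$. The coefficient of $1$ in $(q_0+q_1\xi+q_2\eta+q_3\xi\eta)^2$ is $q_0^2+uq_1^2-g(q_2^2+uq_3^2)$. Hence $-1=\sigma-g\tau$ with $\sigma,\tau\in T$.

Put $w=1+\sigma=g\tau$. Both $w$ and $wg=g^2\tau$ lie in $T$, so $w\cdot(\Sigma+g\Sigma)\subset T$. The module $\Sigma+g\Sigma$ is archimedean by Lemma 3.2, so it contains $2C-1-w$ for some $C>0$. Therefore

$$
\begin{aligned}
C^2-w&=w(2C-1-w)+(w-C)^2\in T,\\
RC^2-\|y\|^2&=R(C^2-w)+wg+\sigma\|y\|^2\in T.
\end{aligned}
$$

Now apply Lemma 3.2 to $M$. □

### 4.1. PROOF OF THE NULLSTELLENSATZ

For completeness we recall the classical argument of Artin and Lang [7, Chapter XI]. Nothing in this subsection is new. It uses the following facts [3, Chapter 1], [7, Chapter XI].

- **(F1)** A field in which $-1$ is not a sum of squares is contained in a real closed field.
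- **(F2)** A real closed field has no proper ordered algebraic extension. Its monic irreducible polynomials are linear or of the form $(X-a)^2+b^2$ with $b\neq0$. Its elements that are algebraic over a given subfield form a real closed field.
- **(F3)** (Sturm) The number of roots of a squarefree polynomial in a real closed field is determined by the degrees and the signs of the leading coefficients of its Sturm sequence.

*Proof of Theorem 4.1.* Suppose that $-1$ is not a sum of squares in $B$. Then the elements $1+\sum b_i^2$ form a multiplicative set $U$ that does not contain $0$. Let $F$ be the quotient of $U^{-1}B$ by a maximal ideal. A relation $-1=\sum(b_i/w)^2$ in $F$, with $w\in U$, would make the unit $w^2+\sum b_i^2\in U$ vanish in $F$. So, by (F1), $F$ lies in a real closed field. It remains to apply the following claim to the image of $B$.

*Claim. If $k\subset L$ are real closed fields and $D\subset L$ is a finitely generated $k$-algebra, then there is a $k$-homomorphism $D\to k$.*

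We use induction on the transcendence degree $d$ of $D$ over $k$. If $d=0$, then $D=k$.

Let $d=1$. Write the fraction field of $D$ as $k(\theta)(\alpha)$, with $\theta$ transcendental, and let $G\in k(\theta)[X]$ be the minimal polynomial of $\alpha$. Express the generators of $D$ as polynomials in $\alpha$ over $k(\theta)$. Collect the nonzero coefficients of these polynomials, of the Sturm sequence of $G$, and of the quotients in its divisions.

The roots in $k$ of the numerators and denominators of these coefficients cut $L$ into finitely many open intervals. Choose $c\in k$ in the interval that contains $\theta$. By (F2), each collected coefficient is defined at $c$, and its value there has the same sign as the coefficient has in $L$. So substituting $c$ for $\theta$ turns the Sturm sequence of $G$ into that of a squarefree polynomial $G_c\in k[X]$, with the same degrees and leading signs.

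Since $G$ has the root $\alpha\in L$, (F3) gives a root $\beta\in k$ of $G_c$. Let $\mathcal O\subset k(\theta)$ be the ring of rational functions defined at $c$. Then $D\subset\mathcal O[\alpha]\cong\mathcal O[X]/(G)$, and $\theta\mapsto c$, $\alpha\mapsto\beta$ defines the homomorphism.

Finally let $d\geqslant2$. Choose $\theta\in D$ transcendental over $k$, and let $k'$ be the real closed field of elements of $L$ algebraic over $k(\theta)$. By induction there is a $k'$-homomorphism $k'[D]\to k'$. The image of $D$ has transcendence degree at most one over $k$, so it maps to $k$ by the cases already proved. □

## 5. Convergence of the Ellipsoid Bounds

We can now prove the theorem of Nie and Demmel.

**THEOREM 5.1.** *Suppose Assumption 2.1 holds. Then $p_N^*\geqslant p^*$ for every $N$, the problem $E_N$ is feasible for all large $N$, and $p_N^*\to p^*$ as $N\to\infty$.*

*Proof.* Let $(P,Q,z)$ be feasible for $E_N$, so that $P\succeq0$, and let $(x,\mu)\in K$. The first constraint in (2.3) gives $v^TQv\leqslant1$. The second, after congruence by $\operatorname{diag}(I_n,v)$, gives

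$$
\begin{bmatrix}P&x-z\\(x-z)^T&v^TQv\end{bmatrix}\succeq0.\tag{5.1}
$$

Raising the corner entry to $1$ and taking the Schur complement, we get $P\succeq(x-z)(x-z)^T$. By (2.2), $\mathcal S\subset\mathcal E(P+\epsilon I_n,z)$ for every $\epsilon>0$. Hence $\operatorname{trace}(P)\geqslant p^*$, and so $p_N^*\geqslant p^*$.

Conversely, let $P\succ0$ and $\mathcal S\subset\mathcal E(P,z)$. The matrix $Q=Z^TP^{-1}Z$ satisfies the matrix inequality in (2.3), and

$$
f=1-v^TQv=1-(x-z)^TP^{-1}(x-z)
$$

is strictly positive on $K=K(\mathcal M)$. By Lemma 4.2, $\mathcal M$ is archimedean. By Theorem 3.4, $f\in\mathcal M$, so $f\in\mathcal M_N$ for all large $N$. For these $N$ the triple $(P,Q,z)$ is feasible, and $p_N^*\leqslant\operatorname{trace}(P)$. Taking the infimum over $(P,z)$ gives $\limsup p_N^*\leqslant p^*$. □

**REMARK.**

(i) The proof covers empty and lower-dimensional sets $\mathcal S$, and it does not need any infimum to be attained.

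(ii) If $\mathcal M$ is known to contain $R-\|y\|^2$ for some $R>0$, then Lemma 3.2 replaces Lemma 4.2, and Section 4 can be skipped.

### 5.1. WHY THE NULLSTELLENSATZ APPEARS

Theorem 5.1 implies Theorem 4.1, so every proof at full strength must contain or quote something as strong. A related observation is made in [12, Remark 3.6].

Let $\psi_1,\dots,\psi_k\in\mathbb R[\mu]$ have no common real zero. With $n=1$, consider the system

$$
x(x-1)=0,\qquad x\,\psi_i(\mu)=0\ \ (1\leqslant i\leqslant k),\qquad (1-x)\mu_j=0\ \ (1\leqslant j\leqslant r).
$$

Its only real solution is the origin. So $p^*=0$, and Assumption 2.1 holds with $u$ equal to minus the sum of the squares of the left sides.

Theorem 5.1 gives a feasible triple with $P<1/4$. Write $q(x)=v^TQv$. The matrix inequality (5.1) holds for every real $x$, so $(x-z)^2\leqslant Pq(x)$. From $q(0)\leqslant1$ we get $|z|<1/2$, and then $q(1)>1$.

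Setting $x=1$ in the certificate for $1-q$ shows that a negative constant is SOS modulo $(\psi_1,\dots,\psi_k)$. This is Theorem 4.1 for $B=\mathbb R[\mu]/(\psi_1,\dots,\psi_k)$.

## 6. Examples

Both numerical examples of [10] fall under Remark (ii), so their convergence follows without Section 4.

**EXAMPLE 1.** The system in [10, Example 1] has the inequalities $\mu_j^2\leqslant0.01$ for $j=1,2$. The sum of its two equations is

$$
2\|x\|^2+(\mu_1+\mu_2)x_1x_2+2\mu_1(x_1+x_2)-2=0.
$$

Write $p\leqslant_{\mathcal M}q$ for $q-p\in\mathcal M$. Expanding $(\mu_1x_1+x_2)^2$, $(\mu_2x_2+x_1)^2$ and $(2\mu_1+x_i/2)^2$ gives

$$
-(\mu_1+\mu_2)x_1x_2\leqslant_{\mathcal M}0.505\|x\|^2,\qquad
-2\mu_1(x_1+x_2)\leqslant_{\mathcal M}0.08+0.25\|x\|^2.
$$

Hence $1.245\|x\|^2\leqslant_{\mathcal M}2.08$, and so $2-\|x\|^2-\|\mu\|^2\in\mathcal M$.

**EXAMPLE 2.** The system in [10, Example 2] involves only $x_1$ and $x_2$. One of its constraints is $\rho=x_1^2-6x_1+x_2^2+2x_2-6\leqslant0$, and

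$$
52-\|x\|^2=-2\rho+(x_1-6)^2+(x_2+2)^2\in\mathcal M.
$$
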